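# Maximum entropy and the largest well-mixed pool of compartmental systems with many compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many compartmental systems share one transit-time distribution, and maximizing the path entropy has been proposed as a way to choose among them. This problem has nonlinear constraints, and its value diverges as compartments are added. We solve it to leading order in the limit of many compartments, for linear systems in equilibrium in which all connections are allowed. If $\mu$ is the transit-time distribution of some finite system, the supremum of the path entropy with $d$ compartments is $(c(\mu)+o(1))\,d$. Here $c(\mu)$ is the supremum of the stock, per unit input, that one compartment can hold in any system with distribution $\mu$, and we give a variational formula for it. Along subsequences, near-maximizers condense into boundedly many well-mixed cores. Each core solves the same variational problem, whatever the time unit, and whether one maximizes the path entropy or its rate per unit time or per jump. For smooth, strictly log-convex densities with finite mean, which include nontrivial mixtures of exponentials, the variational problem reduces to a maximization over one real number. Every limit then consists of a bypass, a single core, and a feedback loop with a dead time.

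## 1 Introduction

A tracer or litter-decay experiment records how long material stays in a system, but not where it stays. Compartmental models with very different structures therefore reproduce the same observations (Berman and Schoenfeld 1956; Anderson 1983). They can disagree about the sizes of the pools and the presence of feedback.

Metzler and Sierra (2023) proposed to resolve this equifinality by the maximum entropy principle (MaxEnt; Jaynes 1957). They computed the entropy of the path of one particle and maximized it for a prescribed mean transit time. For a prescribed impulse response, they treated a two-compartment example numerically, without a guarantee of global optimality. They also observed that the entropy grows without bound as compartments are added, and concluded that the dimension must be fixed by other means. Which model MaxEnt selects from a measured transit-time distribution remained open.

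Entropy maximization for Markov chains is well understood when the graph or the stationary probabilities are prescribed (Burda et al. 2009; Bolzern et al. 2026). A transit-time distribution constrains only a hidden chain, and such constraints are much harder to handle. In discrete time, even the existence of a positive realization of given dimension is a complete problem for the existential theory of the reals (Liu 2026). For a different objective, the minimization of entropy production, Aznagulov (2026) obtains limits of hidden chains by contracting fast clusters, under a bound on the dimension. Ranges for unidentifiable parameters are classical for given model structures (DiStefano 1983). The maximum mixedness of Zwietering (1959) is independent of structure, but concerns how early material mixes and not the size of a single pool.

Here we let the number of compartments tend to infinity and show that the maximizers have limits although their entropy diverges. The limits solve a problem that does not mention entropy: *make one well-mixed pool as large as the data permit*. The entropy asymptotics hold for every transit-time distribution with finite mean, fitted with vanishing error. They hold with an exact fit whenever a finite system can provide one. The description of the limits requires that a pool of positive size is possible, which is automatic in the latter case. We then solve the limit problem explicitly for compartments in series and for smooth, strictly log-convex densities. This also gives sharp bounds on pool sizes that hold in every finite dimension.

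Section 2 collects the background. Section 3 introduces the capacity of a distribution and proves the limit theorems. Section 4 treats particular systems, and Sections 5 and 6 discuss the results. An approximation argument is given in the appendix.

## 2 Mathematical background: path entropy, transit times, and return functions

We write $|\nu|$ for the mass of a measure or the integral of a nonnegative function, $\hat\nu$ for its Laplace transform, and $\#C$ for the size of a set.

### 2.1 Compartmental systems and their entropies

A system $M$ with $d$ compartments is given by $\dot x=Bx+\beta$, where $B$ is an invertible compartmental matrix. We normalize the total input to one, so that $\beta$ is a probability vector. For $i\ne j$, the rate from $j$ to $i$ is $B_{ij}\geq0$. The exit rates are $z_j=-\sum_iB_{ij}\ge0$, and $\lambda_j=-B_{jj}$.

From now on $x=-B^{-1}\beta$ denotes the equilibrium stocks, and $x(C)=\sum_{j\in C}x_j$. The fluxes $F_{ij}=B_{ij}x_j$ and $r_j=z_jx_j$ satisfy
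$$\beta_j+\sum_{i\ne j}F_{ji}=r_j+\sum_{i\ne j}F_{ij}=\lambda_jx_j,\qquad \sum_jr_j=1. \tag{1}$$

A particle follows an absorbing Markov chain $X$ with initial distribution $\beta$. Its transit time $T$ has density $z^\top e^{tB}\beta$, and $x_j$ is its mean occupation time of $j$ (Metzler and Sierra 2018). Compartments with $x_j=0$ are never visited. They count towards $d$ but are left out of all sums.

Let $\varphi(b)=b(1-\log b)$. This function is concave and has its maximum $1$ at $b=1$. The path entropy is (Metzler and Sierra 2023, Theorem 2)
$$H(M)=-\sum_j\beta_j\log\beta_j+\sum_jx_j\Big[\sum_{i\ne j}\varphi(B_{ij})+\varphi(z_j)\Big].$$
The entropy rates per unit time and per jump are $\theta=H/\mathbb E[T]$ and $\theta_J=H/\mathbb E[\mathcal N]$, where $\mathbb E[\mathcal N]=1+\sum_j\lambda_jx_j$. If time is measured in units of $1/\rho$, the path entropy becomes
$$H_\rho=H+(\mathbb E[\mathcal N]-1)\log\rho. \tag{2}$$
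A change of unit can therefore change the ranking of two models.

### 2.2 Transit-time distributions

Throughout, $\mu$ is a probability distribution on $(0,\infty)$ with finite mean $m$. Its decay rate is $\alpha=\sup\{\vartheta\ge0:\int e^{\vartheta t}\mu(dt)<\infty\}$.

A sequence of systems *fits* $\mu$ if its transit-time distributions converge weakly to $\mu$ and their means converge to $m$. The transit times are then uniformly integrable.

If $\mu$ is the transit-time distribution of a finite system, it is of *phase type*. By O'Cinneide (1990), this holds if and only if $\mu$ has a continuous positive density on $(0,\infty)$ and $\hat\mu$ is rational with a unique pole of maximal real part.

### 2.3 Return functions

Let $\kappa>0$, let $\Pi$ be a measure on $(0,\infty)$ with $\int\min(1,t)\,\Pi(dt)<\infty$, and put
$$\psi(s)=\kappa+s+\int(1-e^{-st})\,\Pi(dt). \tag{3}$$
There is a unique continuous function $p$ with $\hat p=1/\psi$. It satisfies
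$$p(0)=1,\qquad 0<p\le1,\qquad p(s+t)\ge p(s)p(t),\qquad |p|=1/\kappa. \tag{4}$$
These are the integrable standard $p$-functions of Kingman (1972). We call them *return functions*, the basic example being $(e^{tB})_{jj}$.

The measure $p(t)\,dt$ is the potential measure of a killed subordinator with exponent $\psi$ (Bertoin 1996). Hence, for $\vartheta>0$, we have $\int e^{\vartheta t}p(t)\,dt=\int_0^\infty e^{-l\psi(-\vartheta)}dl$, which is finite exactly when $\psi(-\vartheta)>0$.

A Bernstein function is a nonnegative function on $(0,\infty)$ with completely monotone derivative. It has the form (3), with $\kappa\geq0$ and with the linear term replaced by $bs$ for some $b\ge0$. Completely monotone functions are the Laplace transforms of measures on $[0,\infty)$. Both classes are closed under finite pointwise limits (Schilling et al. 2012, Chapters 1 and 3).

## 3 Pool capacity, MaxEnt, and model identification

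The argument has three parts.

1. A set of compartments with fast internal exchange acts as one pool, so the data limit its stock.
2. Up to a small error, all the entropy of a large system comes from such sets.
3. Every admissible pool can be approximated and then subdivided to attain the resulting entropy bound.

### 3.1 Ideal pools and the capacity of a distribution

Consider one pool from the viewpoint of a particle. A share $|\eta|$ of the input reaches it, after a delay with law $\eta/|\eta|$. While in the pool, the particle starts excursions of duration $t$ at rate $\Pi(dt)$. It leaves for good at rate $\kappa$, and exits the system after a further delay with law $\zeta/\kappa$.

Accordingly, an *ideal pool* is a triple $(\eta,p,\zeta)$ of a return function $p$ and measures on $[0,\infty)$ with $0<|\eta|\le1$ and $|\zeta|=\kappa$. With $\nu=\eta*\zeta$, the material that visits the pool contributes $\nu*p$ to the transit-time density. The stock of the pool is $|\eta|/\kappa=|\nu||p|^2$.

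**Definition 1.** A pair $(\nu,p)$ of a finite measure on $[0,\infty)$ and a return function is *admissible* if $(\nu*p)(t)\,dt\le\mu(dt)$. The *capacity* of $\mu$ is
$$c(\mu)=\sup\{|\nu|\,|p|^2:(\nu,p)\text{ admissible}\}. \tag{5}$$
Admissible pairs that attain the supremum, and the corresponding pools, are *optimal*.

Integrating $p(s)p(t)\le p(s+t)$ over $s$ and $t$ shows that admissible pairs satisfy
$$|\nu||p|^2\le|\nu|\int t\,p(t)\,dt\le\int t\,(\nu*p)(t)\,dt\le m. \tag{6}$$

**Definition 2.** Sets of compartments $C_n$ in systems $M_n$ *act as* the pool $(\eta,p,\zeta)$ if, for every $l\ge1$, the measures
$$\mathbb P(X_{t_1},\dots,X_{t_l}\in C_n,\ T\in dt)\,dt_1\cdots dt_l,\qquad t_1<\dots<t_l<t,$$
converge vaguely to the measure with density
$$(\eta*p)(t_1)\,p(t_2-t_1)\cdots p(t_l-t_{l-1})\,(p*\zeta)(t-t_l).$$

This product form says that, in the limit, a particle in $C_n$ has forgotten its past.

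### 3.2 Well-mixed sets of compartments

For a function $g$ on the compartments, let $\mathcal E(g)=\frac12\sum_{i\ne j}F_{ij}(g_i-g_j)^2$. Equation (1) gives
$$-\sum_jx_jg_j(B^\top g)_j=\mathcal E(g)+\tfrac12\sum_j(\beta_j+r_j)g_j^2. \tag{7}$$
We call a set $C$ *$\delta$-mixed* if
$$\sum_{i,j\in C}x_ix_j|g_i-g_j|\le\delta\sqrt{\mathcal E(g)}\qquad\text{for all }g.$$
The next lemma needs neither reversibility nor a bound on the rates or the dimension.

**Lemma 1.** *Let $M_n$ fit $\mu$, and let $C_n$ be $\delta_n$-mixed, with $\delta_n\to0$ and $x(C_n)\to y>0$. Then $y\le c(\mu)$. If $y=c(\mu)$, a subsequence of $C_n$ acts as an optimal pool.*

*Proof.* We mostly suppress $n$. Let $\pi$ be the restriction of $x/x(C)$ to $C$, and let $I_C$ denote multiplication by the indicator vector $1_C$. For $s>0$ and $a\ge0$, put
$$R_a=(s+aI_C-B^\top)^{-1},\qquad R=R(s)=R_0.$$
If $O(t)$ is the time spent in $C$ up to time $t$, then
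$$(R_ag)_j=\mathbb E_j\int_0^Te^{-st-aO(t)}g(X_t)\,dt,\qquad (R_az)_j=\mathbb E_j\,e^{-sT-aO(T)}.$$

*Step 1: three limits.* Define
$$A_n(s)=\beta^\top R1_C,\qquad G_n(s)=\pi^\top R1_C,\qquad Z_n(s)=\pi^\top Rz.$$
These are the Laplace transforms of $\mathbb P(X_t\in C)$, of $\mathbb P_\pi(X_t\in C)$, and of the law of $T$ under $\mathbb P_\pi$. Along a subsequence they converge for all $s>0$, to $A$, $G$, and $Z$, with $G(s)\le1/s$. We have
$$\mathbb P(X_t\in C)\le\mathbb P(T>t),\qquad \mathbb P_\pi(T>t)\le\frac1{x(C)}\int_t^\infty\mathbb P(T>t')\,dt'.$$
By uniform integrability, the first and third families of measures are tight. Hence $A(0+)=y$ and $Z(0+)=1$. We may also assume that $(T,O(T))$ converges in law to some $(T_\infty,O_\infty)$.

*Step 2: factorization.* We have $0\le R1_C\le1/s$ and $0\le Rz\le1$. So (7) gives
$$\mathcal E(R1_C)\le x(C)/s,\qquad \mathcal E(Rz)\le1.$$
Since $C$ is $\delta_n$-mixed, both of these functions $g$ satisfy $\sum_{j\in C}x_j|g_j-\pi^\top g|\to0$. Consequently,
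$$\xi^\top I_Cg=(\pi^\top g)\,\xi^\top1_C+o(1) \tag{8}$$
for all nonnegative vectors $\xi$ bounded by a fixed multiple of $x$.

Now $0\le R_a\le R$ and $\beta^\top R\le x^\top$. Also $x^\top R\le x^\top/s$, because $e^{tB}x\le x$. So (8) applies to $\xi^\top=\beta^\top R_a$ and $\xi^\top=\pi^\top R_a$. Inserting it into the identity $R=R_a+aR_aI_CR$, we obtain, for fixed $s$ and $a$,
$$\beta^\top R_a1_C\to\frac{A}{1+aG},\qquad \pi^\top R_a1_C\to\frac{G}{1+aG},\qquad \pi^\top R_az\to\frac{Z}{1+aG}, \tag{9}$$
and
$$\mathbb E\big[e^{-sT_\infty}(1-e^{-aO_\infty})\big]=\lim\beta^\top(R-R_a)z=\frac{aAZ}{1+aG}. \tag{10}$$
The three limits in (9) are completely monotone in $s$, being limits of Laplace transforms.

*Step 3: the limit pool.* Since $aR_a1_C\le1$, we have $aA\le1+aG$ for all $a$. Thus $G\ge A>0$, and we can put $\Psi=1/G$.

The function $a/(a+\Psi)$ is completely monotone and at most one. Hence $a\Psi/(a+\Psi)$ is a Bernstein function, and so is its limit $\Psi$ as $a\to\infty$.

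Multiplying the other two limits in (9) by $a$ and letting $a\to\infty$ gives measures $\eta$ and $\zeta$ with
$$\hat\eta=\Psi A,\qquad\hat\zeta=\Psi Z,\qquad|\eta|=\Psi(0+)\,y\le1,\qquad|\zeta|=\Psi(0+).$$
As $\eta\ne0$, we have $\Psi(0+)>0$. As $\Psi(s)\ge s$, its linear coefficient $b$ is at least one. Therefore $\hat p=b/\Psi$ defines a return function.

Put $\nu=\eta*\zeta/b$. Letting $a\to\infty$ in (10) gives
$$\mathbb E[e^{-sT_\infty};O_\infty>0]=\Psi AZ=\hat\nu\hat p.$$
Since $T_\infty$ has law $\mu$, the pair $(\nu,p)$ is admissible. Hence
$$y\le by=|\nu||p|^2\le c(\mu).$$

*Step 4: equality.* If $y=c(\mu)$, then $b=1$ and $(\eta,p,\zeta)$ is optimal. In the time increments, the measure of Definition 2 has the Laplace transform
$$\beta^\top R(s_0)I_CR(s_1)\cdots I_CR(s_l)z.$$
Applying (8) repeatedly from the right shows that it converges to $A(s_0)G(s_1)\cdots G(s_{l-1})Z(s_l)$. Here $A=\hat\eta\hat p$, $G=\hat p$, and $Z=\hat p\hat\zeta$. The continuity theorem for Laplace transforms finishes the proof. ∎

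### 3.3 Where the entropy of a large system comes from

We combine the square-root substitution familiar from Donsker and Varadhan (1975) with the recursive removal of sparse cuts used in clustering (Kannan et al. 2004). Given $\rho>0$, put
$$v_j=\sqrt{x_j},\qquad w_{ij}=\frac{F_{ij}}{\rho\,v_iv_j}.$$
For a set $C$ on which $v$ has arithmetic mean $\bar v$, define the nonnegative defect
$$\Delta(C)=\#C\sum_{j\in C}(v_j-\bar v)^2+\sum_{i,j\in C,\ i\ne j}v_iv_j\,(1-\varphi(w_{ij})).$$

**Lemma 2.** *Let $M$ have $d$ compartments and mean transit time $\bar m$. Suppose that $D=\rho d\ge1$, and put $\gamma=D^{-1/8}$. There is a family $\mathcal C$ of disjoint $\gamma\sqrt{2\bar m}$-mixed sets such that*
$$\frac{H_\rho(M)}{D}\le\frac1d\sum_{C\in\mathcal C}\big[\#C\,x(C)-\Delta(C)\big]+2\gamma\bar m^{3/2}+\varphi(\gamma)\bar m+\frac{1+\log(D\bar m)}{D}. \tag{11}$$

*Proof.* The transition from $j$ to $i$ contributes $\rho v_iv_j\varphi(w_{ij})+F_{ij}\log(v_j/v_i)$ to $H_\rho$. By (1), the second terms add up to $\sum_j(\beta_j-r_j)\log v_j$. Including entry and exit gives
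$$H_\rho=\rho\sum_{i\ne j}v_iv_j\varphi(w_{ij})+1+\log\rho+\sum_j\beta_j\log\frac{v_j}{\beta_j}+\sum_jr_j\log\frac{v_j}{r_j}.$$
By Jensen's inequality and $\sum_jv_j\le\sqrt{d\bar m}$,
$$H_\rho\le\rho\sum_{i\ne j}v_iv_j\varphi(w_{ij})+1+\log(D\bar m). \tag{12}$$

First discard the compartments with $x_j>1/(\gamma^2d)$. Their values $v_j$ add up to at most $\gamma\bar m\sqrt d$. The pairs that involve them therefore contribute at most $2\gamma\bar m^{3/2}d$ to the sum in (12).

Next put $\omega_{ij}=\min\{1,(w_{ij}+w_{ji})/2\}$. Starting from the set of remaining compartments, split a set into nonempty parts $U$ and $U'$ whenever
$$\sum_{i\in U,\,j\in U'}v_iv_j\omega_{ij}<\gamma\sum_{i\in U,\,j\in U'}v_iv_j. \tag{13}$$
Let $\mathcal C$ be the final partition. Each pair is separated at most once, so the $v_iv_j$-weighted mean of $\omega_{ij}$ over separated pairs is at most $\gamma$. Moreover $\varphi(w_{ij})+\varphi(w_{ji})\le2\varphi(\omega_{ij})$. Since $\varphi$ is concave and increasing on $[0,1]$, the separated pairs contribute at most $\varphi(\gamma)\bar md$.

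The pairs inside $C\in\mathcal C$ contribute at most $\#C\,x(C)-\Delta(C)$, because
$$\Big(\sum_{j\in C}v_j\Big)^2=\#C\,x(C)-\#C\sum_{j\in C}(v_j-\bar v)^2.$$
This proves (11).

Finally, (13) fails for every cut of $C\in\mathcal C$. We integrate the reverse inequality over the level sets of $g$ and then use the Cauchy–Schwarz inequality:
$$\sum_{i,j\in C}x_ix_j|g_i-g_j|\le\frac1{\gamma^3d}\sum_{i,j\in C,\ i\neq j}v_iv_j\omega_{ij}|g_i-g_j|\le\frac{\sqrt{d\bar m}}{\gamma^3d}\sqrt{\frac{2\mathcal E(g)}{\rho}}=\gamma\sqrt{2\bar m\,\mathcal E(g)}.\qquad∎$$

### 3.4 The maximal entropy

The following converse to Lemma 1 is proved in the appendix.

**Proposition 1.** *Let $y<c(\mu)$. There is a sequence of systems that fits $\mu$ and in which every system has a compartment with stock greater than $y$. If $\mu$ is of phase type, some system with transit-time distribution exactly $\mu$ has such a compartment.*

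**Theorem 1.** *Let $\mu$ have finite mean, and suppose that $d_n\to\infty$ and $\rho_nd_n\to\infty$.*

(a) *If systems $M_n$ with $d_n$ compartments fit $\mu$, then*
$$\limsup_{n\to\infty}\frac{H_{\rho_n}(M_n)}{\rho_nd_n}\le c(\mu).$$

(b) *For some such sequence the ratio converges to $c(\mu)$. If $\mu$ is of phase type, the $M_n$ can be chosen to have transit-time distribution exactly $\mu$ for all large $n$.*

(c) *If $\mu$ is of phase type, then $c(\mu)$ is the supremum of $x_j$ over all compartments of all finite systems with transit-time distribution $\mu$. In particular, $c(\mu)>0$.*

*Proof.* (a) Let $\mathcal C_n$ be the families of Lemma 2. Lemma 1, applied along subsequences, gives
$$\max_{C\in\mathcal C_n}x(C)\le c(\mu)+o(1). \tag{14}$$
The claim follows from (11), since $\sum_C\#C\le d_n$.

(b) Fix a system $M$ with $d_0$ compartments, and replace compartment $j$ by $q_j$ copies. Give each copy the input $\beta_j/q_j$ and the exit rate $z_j$. Use the rate $B_{ij}/q_i$ from each copy of $j$ to each copy of $i\ne j$, and the rate $\rho$ between copies of the same compartment.

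The new system $M'$ lumps onto $M$ and has the same transit-time distribution. Each copy of $j$ holds the stock $x_j/q_j$. By (1),
$$H_\rho(M')=H(M)+\sum_j\lambda_jx_j\log(\rho q_j)+\rho\sum_j(q_j-1)x_j.$$
Take $q_j=\lfloor\varepsilon d_n/d_0\rfloor$ for $j\ne1$, and give the remaining copies to compartment $1$. With $\rho=\rho_n$, the logarithms are eventually positive. Hence
$$\liminf_n\frac{H_{\rho_n}(M')}{\rho_nd_n}\ge(1-\varepsilon)x_1.$$
Apply this to the systems of Proposition 1 and take a diagonal sequence with $y\uparrow c(\mu)$ and $\varepsilon\downarrow0$.

(c) A single compartment is $0$-mixed. Lemma 1, applied to a constant sequence, gives $x_j\le c(\mu)$. Proposition 1 gives the converse. ∎

### 3.5 The structure of maximum entropy models

We call $M_n$ a *MaxEnt sequence* if it satisfies the assumptions of Theorem 1(a) and the ratio there converges to $c(\mu)$.

**Theorem 2.** *Suppose that $c=c(\mu)>0$. Every MaxEnt sequence has a subsequence with disjoint sets $C_n^1,\dots,C_n^K$, called cores, where $1\le K\le m/c$ and the following hold.*

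(a) *Each core contains a positive limiting fraction of the compartments. Together they contain all but $o(d_n)$ of them.*

(b) *Each core acts as an optimal pool, and its stock tends to $c$.*

(c) *In each core $C$, all but $o(d_n)$ stocks equal $(1+o(1))\,c/\#C$, and all but $o(d_n^2)$ internal rates equal $(1+o(1))\rho_n$.*

*In particular, the supremum in (5) is attained.*

*Proof.* By (14), there are $c_n\to c$ with $x(C)\le c_n$ for all $C\in\mathcal C_n$. From (11),
$$c_n\Big(d_n-\sum_C\#C\Big)+\sum_C\#C\,(c_n-x(C))+\sum_C\Delta(C)=o(d_n),$$
and every term is nonnegative. Thus all but $o(d_n)$ compartments lie in sets with $x(C)\ge c/2$.

The number of these sets is bounded, because the total stock is bounded. Pass to a subsequence along which their number is constant and their stocks and relative sizes converge. Keep those with positive limiting relative size. By the last display their stocks tend to $c$, so $K\le m/c$. Applying Lemma 1 to each in turn proves (a) and (b).

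For a core we have $\Delta(C)=o(d_n)$. Hence $\sum_{j\in C}(v_j-\bar v)^2\to0$ and $\#C\,\bar v^2\to c$. By Chebyshev's inequality, $v_j=(1+o(1))\bar v$ for all but $o(d_n)$ indices.

For pairs of such indices, $v_iv_j$ is of order $1/d_n$, so the sum of $1-\varphi(w_{ij})$ is $o(d_n^2)$. It follows that $w_{ij}=1+o(1)$ for all but $o(d_n^2)$ pairs. Since $B_{ij}=\rho_nw_{ij}v_i/v_j$, we obtain (c). ∎

The freedom in $\rho_n$ lets us treat all three entropy measures.

**Corollary 1.** *Let $\mu$ be of phase type and $c=c(\mu)$. Over all systems with $d$ compartments and transit-time distribution $\mu$, as $d\to\infty$,*
$$\sup H=cd+o(d),\qquad\sup\theta=\frac cm\,d+o(d),\qquad\sup\theta_J=\log\frac{cd}{\log d}+o(1).$$
*Any sequence of such systems that attains one of these suprema up to the stated error is a MaxEnt sequence.*

*Proof.* For $H$ and $\theta$, take $\rho=1$ in Theorem 1.

For $\theta_J$, let $\rho=e^{-\vartheta}$. By (2),
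$$H_\rho-\vartheta=\mathbb E[\mathcal N]\,(\theta_J-\vartheta).$$
Choose $\vartheta=\log(yd/\log d)$ with fixed $y>0$. Then $\rho d\to\infty$ and $\vartheta/(\rho d)\to y$. By Theorem 1, for large $d$ we have $\sup\theta_J>\vartheta$ if $y<c$, and $\sup\theta_J\le\vartheta$ if $y>c$. This gives the third formula.

If $M_d$ attains it up to $o(1)$, take $\vartheta=\theta_J(M_d)$. Then $\rho d\to\infty$ and $H_\rho(M_d)=\vartheta=(c+o(1))\rho d$. ∎

## 4 Application to particular systems

We now solve the variational problem (5) for two classes of data and then consider two examples.

### 4.1 Compartments in series

If $(\nu,p)$ is admissible and $\nu\ne0$, then $\int e^{\vartheta t}p(t)\,dt<\infty$ for all $\vartheta<\alpha$. By Section 2.3 and monotone convergence, $\alpha$ is finite and
$$\kappa\ge\alpha+\int(e^{\alpha t}-1)\,\Pi(dt). \tag{15}$$

**Proposition 2.** *Suppose that $0<\alpha<\infty$ and that $\mu$ has a density $f$ for which $e^{\alpha t}f(t)$ is nondecreasing. Then $c(\mu)=1/\alpha$. The optimal pair is unique, and it has $p(t)=e^{-\alpha t}$ and $\nu*p=f$.*

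*Proof.* By (15), $|\nu||p|^2=|\nu*p|/\kappa\le1/\alpha$. Equality requires $\nu*p=f$, $\kappa=\alpha$, and $\Pi=0$, which determine the pair. They are satisfied by $\nu(dt)=e^{-\alpha t}\,d(e^{\alpha t}f(t))$, including an atom $f(0+)$ at zero. ∎

The proposition covers any chain that is entered at its first compartment and left from its last, where $\alpha$ is the smallest rate. The optimal pool has the size of the slowest compartment and no feedback. For two equal compartments in series we can subdivide both, so $K>1$ does occur in Theorem 2.

### 4.2 Parallel compartments and continuous-quality models

Parallel compartments and continuous distributions of decay rates lead to mixtures of exponentials. Unless it is a single exponential, such a density satisfies
$$f>0,\qquad f\in C^2(0,\infty),\qquad k'<0,\quad\text{where }k=-f'/f. \tag{16}$$
Indeed, $-k'(t)$ is the variance of the decay rate among the material that leaves at time $t$.

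Under (16) alone, integrability forces $k>0$, and $k$ decreases to $\alpha$. For $\tau>0$, replace $f$ before time $\tau$ by its tangent exponential:
$$f_\tau(t)=\begin{cases}f(\tau)\,e^{k(\tau)(\tau-t)},&t\le\tau,\\ f(t),&t\ge\tau,\end{cases}\qquad\qquad V(\tau)=\frac{|f_\tau|^2}{f_\tau(0)}.$$
Log-convexity gives $f_\tau\le f$. The next inequality shows that no other shape can do better. A related comparison of subadditive with linear functions appears in the work of Basu et al. (2019) on cutting planes.

**Lemma 3.** *Let $p$ be a return function, let $\nu\ne0$ be a finite measure on $[0,\infty)$, and put $h=\nu*p$. If $a,\tau>0$ and $h(t)\le|\nu|e^{-a\tau}$ for all $t\ge\tau$, then*
$$\int_0^\tau h(t)\,dt\le|\nu|\int_0^\tau e^{-at}\,dt.$$
*Equality implies that $\nu$ is concentrated at zero and $p(t)=e^{-at}$ on $[0,\tau]$.*

*Proof.* Let $g(t)=-\log\sup_{s\ge t}p(s)$. By (4), $g$ is continuous, nondecreasing, and subadditive.

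Also by (4), $h(t)p(s)\le h(t+s)$. Taking the supremum over $s\ge\tau-t$ gives $h(t)\le|\nu|e^{-a\tau}e^{g(\tau-t)}$ for $t\le\tau$. Thus $I=|\nu|^{-1}\int_0^\tau h$ satisfies two bounds:
$$I\le\int_0^\tau p\le\int_0^\tau e^{-g},\qquad I\le e^{-a\tau}\int_0^\tau e^{g}. \tag{17}$$

Put $\Gamma(t)=\int_0^tg$ and $b=2\Gamma(\tau)/\tau^2$. Integrating $g(t)\le g(s)+g(t-s)$ over $s\in[0,t]$ gives $tg(t)\le2\Gamma(t)$. So $\Gamma(t)/t^2$ is nonincreasing, and $\Gamma(t)\ge bt^2/2$ on $[0,\tau]$, with equality at both ends.

For a smooth, strictly convex $\Phi$, integration by parts now yields
$$\int_0^\tau[\Phi(bt)-\Phi(g(t))]\,dt\ge\int_0^\tau\Phi'(g(t))\,(bt-g(t))\,dt=\int_0^\tau\Big(\Gamma(t)-\frac{bt^2}2\Big)\,d\Phi'(g(t))\ge0.$$
The left side vanishes only if $g(t)=bt$ on $[0,\tau]$. Taking $\Phi(u)=e^{\mp u}$ in (17), we get
$$I\le\min\Big\{\int_0^\tau e^{-bt}dt,\ \ e^{-a\tau}\int_0^\tau e^{bt}dt\Big\}.$$
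The first entry decreases strictly in $b$, the second increases strictly, and they agree at $b=a$. This proves the inequality.

Equality forces $b=a$, then $g(t)=at$, and then equality throughout the first bound in (17). The last assertion follows. ∎

**Theorem 3.** *Let $\mu$ have finite mean and a density that satisfies (16).*

(a) *The function $V$ attains its maximum on $(0,\infty)$, and*
$$c(\mu)=\max_{\tau>0}V(\tau).$$
*The optimal pairs are exactly $\nu=f_\tau(0)\delta_0$, $p=f_\tau/f_\tau(0)$, where $\tau$ maximizes $V$. Every maximizer solves*
$$\int_0^\tau\Big(1-\frac{2t}\tau\Big)f_\tau(t)\,dt=\int_\tau^\infty f(t)\,dt. \tag{18}$$

(b) *The optimal pool belonging to $\tau$ has $\kappa=f_\tau(0)/|f_\tau|$ and $|\Pi|=k(\tau)-\kappa>0$. It has no excursions shorter than $\tau$.*

(c) *In Theorem 2 there is only one core. Moreover, no MaxEnt sequence consists of systems with detailed balance, that is, with $F_{ij}=F_{ji}$ for all $i\ne j$.*

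*Proof.* *Step 1: $p=f_\tau/f_\tau(0)$ is a return function for every $\tau$.* This follows from the classical Kaluza-type criterion (Kingman 1972). We give the argument because it also constructs $\Pi$.

Let $k_\tau(t)=k(\max(t,\tau))$, so that $p'=-k_\tau p$. The Volterra equation
$$\varpi(t)=-k_\tau'(t)p(t)+\int_0^t\varpi(u)\,[k_\tau(t-u)-k_\tau(t)]\,p(t-u)\,du$$
has a nonnegative, locally bounded kernel and forcing term. By successive approximation, its solution vanishes on $[0,\tau)$ and is positive after $\tau$.

Both $\varpi*p$ and $(k(\tau)-k_\tau)p$ solve $N'=-k_\tau'p-k_\tau N$ with $N(0)=0$. Hence $\varpi*p=p'+k(\tau)p$. Integration gives $|\varpi|=k(\tau)-1/|p|$, and the Laplace transform gives $1/\hat p=s+k(\tau)-\hat\varpi$. This is (3) with $\Pi(dt)=\varpi(t)\,dt$.

So the pair in (a) is admissible for every $\tau$, has value $V(\tau)$, and has the properties in (b).

*Step 2: the function $V$.* We have $\partial_\tau\log f_\tau(t)=k'(\tau)(\tau-t)_+$. Thus $f_\tau$ decreases with $\tau$, and $f_\tau(0)$ decreases strictly and continuously from $f(0+)\in(0,\infty]$ to a limit $L\ge0$. Furthermore,
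$$\frac{V'(\tau)}{V(\tau)}=\frac{\tau k'(\tau)}{|f_\tau|}\,W(\tau),$$
where $W$ is the left side of (18) minus the right side.

As $\tau\to0$, we have $W\to-1$. So $V$ initially increases from $V(0+)=1/f(0+)$.

As $\tau\to\infty$, we have $f_\tau(t)\to Le^{-\alpha t}$, dominated by $f$. If $L=0$, then $V(\tau)\le\int tf_\tau(t)\,dt\to0$ by (6). If $L>0$, then $\alpha>0$ and $W\to L/\alpha>0$, so $V$ eventually decreases to $L/\alpha^2$.

Hence $V$ has an interior maximum that exceeds both endpoint limits, and every maximizer satisfies (18).

*Step 3: optimality.* Let $(\nu,p)$ be admissible with $\nu\ne0$, and put $h=\nu*p$. Its value is $|h|^2/|\nu|$. Since $h$ is right-continuous, $h\le f$ everywhere on $(0,\infty)$.

If $|\nu|\ge f(0+)$, the value is at most $1/f(0+)<\max V$. If $|\nu|\le L$, then by (15) it is at most $L/\alpha^2<\max V$.

Otherwise $|\nu|=f_\tau(0)$ for some $\tau$. For $t\ge\tau$ we have $h(t)\le f(\tau)=|\nu|e^{-k(\tau)\tau}$. Lemma 3 gives $\int_0^\tau h\le\int_0^\tau f_\tau$. After $\tau$ we have $h\le f=f_\tau$. Hence $|h|\le|f_\tau|$, and the value is at most $V(\tau)$.

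By the equality case of Lemma 3, equality forces $\nu=f_\tau(0)\delta_0$ and $h=f_\tau$. This proves (a) and (b).

*Step 4: proof of (c).* In an optimal pool $\eta*\zeta$ is concentrated at zero, and so are $\eta$ and $\zeta$. Suppose there are two cores, with parameters $\tau,\tau'$ and return functions $p,\tilde p$. They are disjoint, so Definition 2 with $l=1$ gives
$$p(t_1)f_\tau(t-t_1)+\tilde p(t_1)f_{\tau'}(t-t_1)\le f(t),\qquad0<t_1<t.$$
For $t>\max(\tau,\tau')$ and $t_1\to0$, this becomes $2f(t)\le f(t)$, a contradiction.

Under detailed balance, $B^\top$ is self-adjoint for the weights $x$. The function $G_n$ in the proof of Lemma 1 then has the form $\int(s+u)^{-1}\sigma_n(du)$, with a probability measure $\sigma_n$ on $[0,\infty)$. Since $G_n\to\hat p$, a vague limit $\sigma$ gives $p(t)=\int e^{-ut}\sigma(du)$. So $p$ is analytic on $(0,\infty)$. But $p$ is exponential before $\tau$ and not after it, again a contradiction. ∎

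The limit model has three parts. A share $1-|f_\tau|$ of the input bypasses the core and leaves before time $\tau$. The rest enters the core at once. The core releases material from the system at rate $\kappa$ and feeds a store at rate $k(\tau)-\kappa$. Everything in the store returns to the core, but only after the dead time $\tau$.

### 4.3 A power-law decay model

In the reactive continuum model of Boudreau and Ruddick (1991), the mass remaining at time $t$ is $(1+t)^{-\sigma}$ in suitable units. For $\sigma>1$, the mean transit time is $1/(\sigma-1)$. With $y=\tau k(\tau)=(\sigma+1)\tau/(1+\tau)$, equation (18) becomes
$$e^y+1-\frac{2(e^y-1)}y=1+\frac1\sigma.$$
The left side equals $y\int_0^1(2u-1)e^{yu}du$, which increases strictly in $y>0$. The optimal pool is therefore unique.

For $\sigma=2$ we find $y\approx1.82$, $\tau\approx1.55$, and $c(\mu)\approx0.63$. About 31% of the input takes the bypass, and the core holds about 63% of the total stock.

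### 4.4 Two compartments with separated time scales

Uniqueness can fail. For $\sigma\in[1/2,2]$ and small $\varepsilon$, let
$$f(t)=(1-\sigma\varepsilon)e^{-t}+\sigma\varepsilon^2e^{-\varepsilon t}.$$
This describes a fast compartment with stock close to one, in parallel with a slow compartment with stock $\sigma$. Define $\tau_0$ by $k(\tau_0)=1/2$. Uniformly in $\sigma$ as $\varepsilon\to0$, both $e^{-\tau_0}$ and $f(\tau_0)$ are of order $\varepsilon^2$, and $f_{\tau_0}(0)$ is of order $\varepsilon$.

For $\tau\le\tau_0$, we have $|f_\tau|\le f_\tau(0)/k(\tau)+\sigma\varepsilon$. Comparing the tangent exponential with $f$ at $0$ and at $\tau_0$ bounds $f_\tau(0)$. Together,
$$\sqrt{V(\tau)}\le\frac{\sqrt{f_\tau(0)}}{k(\tau)}+O(\sqrt\varepsilon),\qquad f_\tau(0)\le\min\{1,O(\varepsilon^{2-2k(\tau)})\}.$$
As $V(0+)\to1$, it follows that $\sup_{\tau\le\tau_0}V\to1$ and $V(\tau_0)\to0$.

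For $\tau\ge\tau_0$, (6) gives $V(\tau)\le\int tf_{\tau_0}(t)\,dt\le\sigma+o(1)$, while $V(\infty)=\sigma$.

For fixed small $\varepsilon$, the function $V$ extends continuously to $(\tau,\sigma)\in[0,\infty]\times[1/2,2]$. The suprema on the two sides of $\tau_0$ therefore coincide for some $\sigma$ close to one. For these data there are at least two optimal pools.

## 5 Discussion

The divergence of the path entropy with the dimension does not prevent model selection. As in a thermodynamic limit, the relevant quantity is the entropy per compartment, and it converges to the capacity of the data. The dependence on the time unit also disappears from the limit problem. In the examples of Metzler and Sierra (2023), the three entropy measures rank models differently. For phase-type data with a unique optimal pool, Corollary 1 shows that all three lead to that pool.

The capacity is useful without any appeal to entropy. By Theorem 1(c), it is the sharp upper bound on the size of a compartment over all finite systems with the given transit-time distribution. For multi-exponential decay curves with positive weights, Theorem 3 reduces this optimization over all networks to one over a single number.

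The results also show that MaxEnt makes strong structural choices. A mixture of exponentials can be reproduced by parallel compartments without internal fluxes. Nevertheless, with many compartments, MaxEnt introduces feedback and a dead time, and it violates detailed balance. These features come from the principle and should not be read as evidence from the data.

Our entropy results are asymptotic. They give no rate of convergence and do not identify the maximizer for a fixed small $d$. They also leave open the wiring of the $o(d)$ compartments outside the cores and, in general, the division of $\nu$ into delays before and after a core. Prior restrictions on the connections could change the limit.

## 6 Conclusions

For linear systems in equilibrium with unrestricted connections, maximizing the entropy over many compartments amounts, to leading order, to maximizing the size of one well-mixed pool. The limit problem depends only on the transit-time distribution. It has explicit solutions for compartments in series and for densities with finite mean that satisfy (16). The second-order term of the entropy and experiments with several tracers are natural next questions.

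## Appendix: Proof of Proposition 1

*Step 1: discretization.* Let $\operatorname{Erl}(l,n)$ be the transit-time law of $l$ compartments in series with rate $n$. A finite measure $\sigma$ with compact support is approximated by the finite mixture
$$\sum_{l\geq 1}\sigma\big([\tfrac{l-1}n,\tfrac ln)\big)\operatorname{Erl}(l,n).$$
The mass is preserved. The first moment converges, and so does the Laplace transform at every real argument. Applied to normalized truncations of $\mu$, this gives a sequence that fits $\mu$, which settles the case $y<0$.

Otherwise, choose an admissible pair with $|\nu||p|^2>y$, and put $h=\nu*p$. Restrict $\nu$ to $[0,N]$ and $\Pi$ to $[1/N,N]$, discretize them, and let $N\to\infty$ slowly. Keeping $\kappa$ fixed, we obtain finite Erlang mixtures $\nu_n$ and $\Pi_n$, with exponents $\psi_n$ and return functions $p_n$.

By dominated convergence and a diagonal choice, we can arrange that $\hat\nu_n\to\hat\nu$ and $\psi_n\to\psi$ at all rational $s\ge0$, and at any one prescribed negative $s$ where both limits are finite. We can also arrange convergence of the first moments of $\nu_n$ and $\Pi_n$. The limits are finite because
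$$\int t\,h(t)\,dt=\frac1\kappa\int t\,\nu(dt)+\frac{|\nu|}{\kappa^2}\Big(1+\int t\,\Pi(dt)\Big)\le m.$$
Thus $h_n=\nu_n*p_n$ converges weakly to $h$, together with its mass and first moment.

Each $h_n$ belongs to a finite system. An input $|\nu_n|/\kappa$ passes through chains with delay law $\nu_n/|\nu_n|$ into a central compartment. This compartment has exit rate $\kappa$. At rate $|\Pi_n|$ it feeds chains with delay law $\Pi_n/|\Pi_n|$ that lead back to it. The output has Laplace transform $\hat\nu_n/\psi_n$, and the central stock is $|\nu_n|/\kappa^2\to|\nu||p|^2$.

*Step 2: approximate fit.* Truncate and discretize the nonnegative measure $\mu(dt)-h(t)\,dt$ in the same way, and add the resulting chains in parallel. The total input tends to one. After normalization, the systems fit $\mu$, and their central stock eventually exceeds $y$.

*Step 3: exact fit.* Let $\mu$ be of phase type with density $f$. Then $f$ is positive on $(0,\infty)$ and vanishes at zero to some finite order $l\ge0$. At infinity it is asymptotic to a positive multiple of $t^je^{-\alpha t}$ for some $j\ge0$. If $\lambda$ is the largest outflow rate in a representation, then $e^{\lambda t}f(t)=z^\top e^{t(B+\lambda)}\beta$ is nondecreasing.

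Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\hat\nu(\varepsilon)\hat p(\varepsilon)^2>y$. Replace $\nu$ and $p$ by $e^{-\varepsilon t}\nu$ and $e^{-\varepsilon t}p$. The new exponent $\psi(\cdot+\varepsilon)$ again has the form (3), and now $h\le e^{-\varepsilon t}f$.

For $\vartheta=\alpha+\varepsilon/2$ we therefore have $\hat\nu(-\vartheta)<\infty$ and $\psi(-\vartheta)>0$. Apply Step 1 with the prescribed argument $-\vartheta$. Then $\int e^{\vartheta t}h_n(t)\,dt$ is bounded for large $n$.

Let $\chi$ be the density of $\operatorname{Erl}(l+2,\Lambda)$, where $\Lambda>\max(\lambda,\vartheta)$ is so large that $\hat\chi(-\lambda)\le1+\varepsilon$. Since $f(t-u)\le e^{\lambda u}f(t)$,
$$\chi*h\le\chi*f\le(1+\varepsilon)f.$$
Uniformly in large $n$, the function $\chi*h_n$ is $O(t^{l+1})$ at zero and $O(e^{-\vartheta t})$ at infinity. It is therefore smaller than $f$ outside a fixed compact interval in $(0,\infty)$. On that interval it converges uniformly to $\chi*h$, because $\chi$, extended by zero, is bounded and Lipschitz. Hence, for large $n$,
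$$f-(1-\varepsilon)\,\chi*h_n>0\quad\text{on }(0,\infty).$$

This remainder is continuous and has a rational Laplace transform. Its only pole of maximal real part is $-\alpha$, since the subtracted term is $O(e^{-\vartheta t})$. By O'Cinneide's theorem, it is a multiple of a phase-type density.

Realize the remainder in parallel with the system of Step 1, after reducing the input of the latter by the factor $1-\varepsilon$ and adding the delay $\chi$. The resulting transit-time density is exactly $f$. The central stock is $(1-\varepsilon)|\nu_n|/\kappa^2$, which exceeds $y$ for large $n$. ∎
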